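# The Fairness of Leximin in Allocation of Chores with Supermodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Liu showed that the leximin solution is proportional up to one chore (PROP1) and Pareto-optimal (PO) for three or four agents with additive costs. Other methods achieve both properties for any number of additive agents. This paper goes beyond additivity. First, for any number $n$ of agents with supermodular costs who agree on the ranking of their $n^2$ costliest chores, a generalized leximin solution is PROP1 and PO. Second, with arbitrary rankings, a PROP1 and PO allocation exists for up to six agents with supermodular costs. If $k$ chores may be removed instead of one, the same holds for up to $8k-2$ agents. Finally, for the larger class of superadditive costs, PROP1 and PO are incompatible for every $n\ge2$, and the best approximation of PROP1 compatible with PO is exactly $n/\lceil n/2\rceil$.

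## 1 Introduction

When a group divides indivisible chores, it would like nobody to carry much more than a proportional share and no effort to be wasted. PROP1 and Pareto-optimality express these two wishes. Chen and Liu [2020] proved that the leximin solution satisfies both for three or four agents with normalized additive costs, and that it can fail for five. However, the burden of chores often does not add up. A second night shift is worse than the first, and two tasks with the same deadline are worse together than apart. Such costs are supermodular. The known proofs for any number of additive agents rely on linear markets or linear programs, and do not apply to them. Are PROP1 and PO still compatible?

We show that they are, for any number of agents with similar rankings and for up to six agents with arbitrary rankings. We also determine exactly what is lost when supermodularity is weakened to superadditivity.

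### 1.1 Related work

PROP1 was introduced by Conitzer et al. [2017]. For additive chores and any number of agents, PROP1 and PO allocations exist by Brânzei and Sandomirskiy [2024] and Aziz et al. [2020]. Mahara [2026] strengthened PROP1 to envy-freeness up to one chore (EF1). Eckart et al. [2024] studied the fairness of normalized $p$-mean objectives for additive chores.

Proportionality up to any chore (PROPX) is harder to combine with PO. For additive costs the two are incompatible if zero costs are allowed [Aziz et al., 2024]. They are also incompatible under positive costs and unequal shares [Aziz and Li, 2026].

For non-additive goods, Andersen et al. [2025] showed that maximum Nash welfare is PROP1 and PO under monotone submodular valuations. EF1 and PO are incompatible in that class [Mackenzie and Suzuki, 2026; Chandramouleeswaran and Nimbhorkar, 2026]. For non-additive chores, the closest positive results restrict the marginal costs to a few values. Barman et al. [2023] obtained EF1 and PO for supermodular costs with marginals in $\{0,1\}$, and Cousins et al. [2023] studied leximin for a related class with three marginal values. Our results place no restriction on the marginal values.

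Several of our tools come from earlier work. Leximin over objective tuples is due to Chen and Liu [2020], extending Plaut and Roughgarden [2020], and Lemma 4 adapts their counting argument. Rotating bundles along cycles goes back to Lipton et al. [2004] and, for chores, Bhaskar et al. [2021]. Lemma 5 combines standard bag filling with a Hall-type decomposition like that used for envy-free matchings [Aigner-Horev and Segal-Halevi, 2022]. Lemma 6 extends a result of Aziz and Li [2026, Proposition 3.1] on positive additive costs with at most as many chores as agents.

### 1.2 Our contribution

- In Section 3, we give a leximin objective that is PROP1 and PO for any number $n$ of agents with supermodular costs. It requires that, for each $r<n^2$, any two agents' sets of $r$ costliest chores differ by at most one exchange. We also extend the theorem of Chen and Liu from additive to supermodular costs.
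- In Section 4, we drop the assumption on rankings. For supermodular costs, a PROP$k$ and PO allocation exists whenever $n\le 8k-2$. In particular, a PROP1 and PO allocation exists for up to six agents.
- In Section 5, we show that for superadditive costs some PO allocation is $n/\lceil n/2\rceil$-approximately PROP1, and that this factor is optimal for every $n\ge2$. When every chore has positive cost to every agent, the same allocation approximates PROPX within this factor.

These are existence results for equal shares. Exact PROP1 for seven or more supermodular agents with arbitrary rankings is not settled here.

## 2 Model

Let $N$ be a set of $n\ge2$ agents and $M$ a finite set of chores. Agent $i$ has a cost function $c_i:2^M\to\mathbb R_{\ge0}$ with $c_i(\emptyset)=0$. We write $c_i(o)$, $S+o$ and $S-o$ for $c_i(\{o\})$, $S\cup\{o\}$ and $S\setminus\{o\}$. An *allocation* $A=(A_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles.

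A cost function $c$ is *superadditive* if $c(S\cup T)\ge c(S)+c(T)$ for disjoint $S,T$. It is *supermodular* if $c(S+o)-c(S)\le c(T+o)-c(T)$ whenever $S\subseteq T$ and $o\notin T$. Additive costs are supermodular, supermodular costs are superadditive, and superadditive costs are monotone.

If $c_i(M)=0$ for some $i$, giving her everything leaves all agents with cost zero. We exclude this case and rescale so that
$$c_i(M)=n\qquad\text{for all } i\in N.$$
Thus every agent's proportional share is $1$.

### 2.1 Fairness notions

Throughout, $k$ is a positive integer.

**Definition 1.** Agent $i$ *violates* PROP$k$ in $A$ if $c_i(A_i\setminus K)>1$ for every set $K$ of at most $k$ chores. The allocation is PROP$k$ if no agent violates it. It is $\alpha$-PROP1 if every nonempty $A_i$ contains a chore $o$ with $c_i(A_i-o)\le\alpha$. It is $\alpha$-PROPX if this inequality holds for every $i$ and every $o\in A_i$.

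**Definition 2.** An allocation is PO if no other allocation lowers some agent's cost without raising the cost of another.

A chore $o\in A_i$ is *active* if $c_i(A_i-o)<c_i(A_i)$. Whenever we consider a violating agent $i$, we write
$$L=c_i(A_i),\qquad R=\{\text{active chores of }A_i\},\qquad a=|R|.$$

**Lemma 1.** *Let the costs be supermodular.*

*(a) For every agent $j$ and pairwise disjoint sets $X,Y_1,\dots,Y_q$,*
$$c_j(X\cup Y_1\cup\dots\cup Y_q)\ \ge\ c_j(X)+\sum_{l=1}^q\big(c_j(X\cup Y_l)-c_j(X)\big).$$

*(b) If $i$ violates PROP$k$, then $a>k$ and $L>a/(a-k)$. Consequently $a(L-1)>1$ and $aL>4k$.*

*Proof.* For (a), add the sets $Y_l$ one at a time and use supermodularity.

For (b), an inactive chore has zero marginal cost in every subset of $A_i$. Hence $c_i(A_i\setminus K)=c_i(R\setminus K)$ for all $K$, which gives $c_i(R)=L$ and $a>k$. Every nonempty set $Q$ satisfies $\sum_{o\in Q}(c_i(Q)-c_i(Q-o))\ge c_i(Q)$, so some $o\in Q$ has $c_i(Q-o)\le(1-1/|Q|)\,c_i(Q)$. Applying this $k$ times, starting from $R$, gives $1<L(a-k)/a$. Finally, $a(L-1)>kL>1$ and $aL>a^2/(a-k)\ge4k$. ∎

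### 2.2 The leximin solution

Give each agent an objective $f_i:2^M\to\mathbb R^d$, and compare tuples lexicographically. For each allocation, sort the tuples $f_i(A_i)$ in nondecreasing order. Write $A\prec B$ if the list of $A$ is lexicographically smaller than that of $B$. A *leximin allocation with respect to $f$* is a maximal allocation in this order. The *traditional* leximin solution uses $f_i=-c_i$.

In this paper, $f_i(S)$ is always a strictly decreasing function of $c_i(S)$. Every leximin allocation is therefore PO.

**Lemma 2.** *Let $\lambda$ be a tuple. Suppose that every agent $j$ has $f_j(B_j)>\lambda$ or $f_j(B_j)\ge f_j(A_j)$, and that some agent $i$ has $f_i(A_i)\le\lambda<f_i(B_i)$. Then $A\prec B$.*

*Proof.* Let $D=\{j:f_j(B_j)\le\lambda\}$. Each $j\in D$ has $f_j(A_j)\le f_j(B_j)$, so the sorted list of $B$ is at least that of $A$ in each of the first $|D|$ positions. Since $i\notin D$, the next entry is at most $\lambda$ for $A$ and exceeds $\lambda$ for $B$. ∎

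## 3 PROP1 and PO allocation for supermodular costs with aligned rankings

A *ranking* of agent $i$ lists the chores by nonincreasing $c_i(o)$. Let $\mathrm{Top}_i(r)$ be the set of its first $r$ chores, or $M$ if $r>|M|$.

**Definition 3.** An instance is *$k$-aligned* if the rankings can be chosen so that $|\mathrm{Top}_j(r)\setminus\mathrm{Top}_i(r)|\le k$ for all agents $i,j$ and all $r<n^2$.

Agents who agree on the ranking of their $n^2$ costliest chores form a 1-aligned instance. The definition concerns only the order of single chores. The agents may disagree about magnitudes and about how chores interact.

Our objective measures an agent's excess over her share by counting the chores that cost her at least that excess:
$$\rho_i(S)=\begin{cases}n^2&\text{if }c_i(S)\le1+1/n,\\[2pt] \big|\{o\in M:\ c_i(o)\ge c_i(S)-1\}\big|&\text{otherwise.}\end{cases}$$
In the second case every counted chore costs more than $1/n$, so $\rho_i(S)<n^2$ by superadditivity. Thus $\rho_i(S)$ is a nonincreasing function of $c_i(S)$.

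**Theorem 1.** *Let $f_i(S)=(\rho_i(S),-c_i(S))$. In a $k$-aligned instance with supermodular costs and any number of agents, every leximin allocation with respect to $f$ is PROP$k$ and PO.*

We need two lemmas. The first holds for any objectives that strictly decrease with cost.

**Lemma 3.** *Let $A$ be a leximin allocation with respect to $f$, and let $i\in N$. There is an agent $j$ such that $f_j(A_l+o)\le f_i(A_i)$ for every $l\in N$ and every active chore $o\in A_i$.*

*Proof.* Put $\lambda=f_i(A_i)$. If the claim fails, then for each $j$ there are an agent $p(j)$ and an active chore $o_j\in A_i$ with $f_j(A_{p(j)}+o_j)>\lambda$. The map $p$ has a cycle $Z$, possibly of length one. Give $A_{p(j)}$ to each $j\in Z$. By monotonicity, every agent of $Z$ now has a tuple above $\lambda$. If $i\in Z$, Lemma 2 contradicts the choice of $A$.

If $i\notin Z$, pick one $j\in Z$ and also move $o_j$ from $i$ to $j$. The tuple of $j$ stays above $\lambda$. The tuple of $i$ rises above $\lambda$ because $o_j$ is active. Lemma 2 again gives a contradiction. ∎

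**Lemma 4.** *Let the costs be supermodular, and let $i$ violate PROP$k$ in $A$. If some agent $j$ has $c_j(A_l+o)\ge L$ for all $l\in N$ and $o\in R$, then $aL\le n$.*

*Proof.* Let $X$ be the bundle of $A$ that is cheapest for $j$, and let $s=c_j(X)$. Superadditivity gives $s\le1$. Since $c_j(A_i)\ge L>1$, the bundle $X$ is not that of agent $i$.

Apply Lemma 1(a), taking as the sets $Y_l$ the other $n-2$ bundles and the single chores of $R$. Each such bundle adds at least $s$ to the cost of $X$, and each such chore adds at least $L-s$. Hence
$$n\ge(n-1)s+a(L-s).$$
The right side is affine in $s\in[0,1]$. At $s=1$ it equals $n-1+a(L-1)>n$. Its value at $s=0$, which is $aL$, must therefore be at most $n$. ∎

*Proof of Theorem 1.* Let $A$ be a leximin allocation. It is PO. Suppose that $i$ violates PROP$k$, and let $j$ be the agent given by Lemma 3.

**Case 1: $L\le1+1/n$.** Any set that costs $j$ less than $L$ gives her a tuple above $f_i(A_i)=(n^2,-L)$. So $j$ satisfies the hypothesis of Lemma 4, and $aL\le n$. But $a(L-1)>1$ implies $a>n$, a contradiction.

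**Case 2: $L>1+1/n$.** Let $r=\rho_i(A_i)<n^2$. The chores that cost $i$ at least $L-1$ are exactly those of $\mathrm{Top}_i(r)$. Every $o\in A_i$ satisfies
$$c_i(o)\le L-c_i(A_i-o)<L-1,$$
so $R$ is disjoint from $\mathrm{Top}_i(r)$. Since $a>k$ and the instance is $k$-aligned, there is a chore $o\in R\setminus\mathrm{Top}_j(r)$.

Apply Lemma 1(a) with $X=\{o\}$ and $Y_l=A_l-o$. This gives
$$n\ge c_j(o)+\sum_{l\in N}\big(c_j(A_l+o)-c_j(o)\big),$$
so some $l$ has $c_j(A_l+o)\le1+c_j(o)$. Then $\rho_j(A_l+o)$ either equals $n^2$ or counts $o$ and all of $\mathrm{Top}_j(r)$. In both cases it exceeds $r$. Thus $f_j(A_l+o)>f_i(A_i)$, contrary to the choice of $j$. ∎

### 3.1 The traditional leximin solution

The same lemmas extend the theorem of Chen and Liu, with no assumption on rankings.

**Theorem 2.** *For supermodular costs and $n\le4k$, every traditional leximin allocation is PROP$k$ and PO. In particular, it is PROP1 and PO for up to four agents.*

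*Proof.* If $i$ violates PROP$k$, Lemmas 3 and 4 give $aL\le n$, whereas Lemma 1(b) gives $aL>4k$. ∎

For five agents, the traditional solution can fail even with additive costs and a common ranking. Let agent 1 have costs $(1.1,1.1,1,1,0.8)$, and let four others have costs $(2.3,2.3,0.2,0.1,0.1)$. Minimizing the largest cost assigns the first two chores to agent 1, who then violates PROP1. The first coordinate of the objective in Theorem 1 therefore cannot be omitted.

## 4 PROP1 and PO allocation for supermodular costs with arbitrary rankings

In the example above, a few chores are very costly to almost everyone. We now set such chores aside, together with equally many agents, and apply leximin to the rest.

**Theorem 3.** *For supermodular costs and $n\le8k-2$, there is an allocation that is PROP$k$ and PO. In particular, a PROP1 and PO allocation exists for up to six agents.*

### 4.1 Setting chores aside

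Fix $\theta\ge0$. A set $S$ is *heavy* for $i$ if $c_i(S)>\theta$, and *light* otherwise.

**Definition 4.** A *$\theta$-split* of $(N,M)$ is a pair $(H,T)$ with $H\subsetneq N$, $T\subseteq M$ and $|H|=|T|$, such that:

1. every chore of $T$ is heavy for every agent outside $H$;
2. $M\setminus T$ can be allocated to $N\setminus H$ so that each bundle is light for its owner.

The next two lemmas hold for any monotone costs, without normalization.

**Lemma 5.** *If no agent has $|N|/2$ or more pairwise disjoint heavy sets, then $(N,M)$ has a $\theta$-split.*

*Proof.* Let $\nu_i(S)$ be the largest number of pairwise disjoint subsets of $S$ that are heavy for $i$. Consider a nonempty set of agents $N'$ and a set of chores $M'$. For $Q\subseteq M'$, let $\Gamma(Q)$ be the set of agents in $N'$ for whom some chore of $Q$ is light. Say that $(N',M')$ has the *Hall property* if $|\Gamma(Q)|\ge|Q|$ whenever $\Gamma(Q)\ne N'$.

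**Claim.** Suppose that $(N',M')$ has the Hall property and that some $X\subseteq M'$ with $|X|\le1$ satisfies
$$|X|+2\nu_i(M'\setminus X)<|N'|\qquad\text{for all }i\in N'.\tag{1}$$
Then $M'$ can be allocated to $N'$ in light bundles.

We use induction on $|N'|$. If $M'$ is light for some agent, give it to her. By (1), this covers $|N'|=1$. So assume that $|N'|\ge2$ and that $M'$ is heavy for everyone.

First suppose that some nonempty $Q$ has $\Gamma(Q)\ne N'$ and $|\Gamma(Q)|=|Q|$. By Hall's theorem, $Q$ can be matched to $\Gamma(Q)$ so that each of these agents receives a light chore. Remove these agents and chores, and replace $X$ by $X\setminus Q$. The Hall property survives: for a remaining set $Q'$, apply it to $Q\cup Q'$. Every chore of $Q$ is heavy for all remaining agents, so the left side of (1) falls by at least $|Q\cap X|+2|Q\setminus X|\ge|Q|$. The right side falls by $|Q|$, and induction applies.

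Now suppose that there is no such $Q$. Then the Hall property survives the removal of any one agent and any chores.

- If $X=\{o\}$, give $o$ to an agent of the nonempty set $\Gamma(\{o\})$. Remove both, and put $X=\emptyset$.
- If $X=\emptyset$, take an inclusion-minimal set $S\subseteq M'$ that is heavy for all of $N'$, and pick $o\in S$. Give $S-o$ to an agent for whom it is light. Remove both, and put $X=\{o\}$. Note that $\nu_i(M'\setminus S)\le\nu_i(M')-1$ for every $i\in N'$.

In either case the left side of (1) falls by at least one and the right side by exactly one. This proves the claim.

Among the pairs $(H,T)$ with $H\ne N$ and $|H|=|T|$ that satisfy condition 1, choose one with $|T|$ largest. The empty pair is a candidate. Put $N'=N\setminus H$ and $M'=M\setminus T$. For $i\in N'$,
$$2\nu_i(M')\le2\nu_i(M)-2|T|<|N'|,$$
so (1) holds with $X=\emptyset$.

Suppose that some $Q$ has $\Gamma(Q)\ne N'$ and $|\Gamma(Q)|<|Q|$. An agent $i\in N'\setminus\Gamma(Q)$ shows that $|Q|\le\nu_i(M')<|N'|$. Extend $\Gamma(Q)$ to a set of $|Q|$ agents of $N'$, add these agents to $H$, and add $Q$ to $T$. This contradicts maximality. So the Hall property holds, and the claim gives condition 2. ∎

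The agents in $H$ need a guarantee that survives Pareto improvements. Call a bundle $S$ *simple* for $i$ if $c_i(S)=0$ or $c_i(S)=c_i(o)$ for some $o\in S$. Under superadditivity, removing at most one chore from a simple bundle leaves cost zero.

**Lemma 6.** *Let $H$ be a set of agents and $T$ a set of $|H|$ chores. There are budgets $t_i\ge0$, $i\in H$, with two properties. First, $T$ can be allocated to $H$ within the budgets. Second, if disjoint bundles $(B_i)_{i\in H}$ cover $T$ and satisfy $c_i(B_i)\le t_i$, then each $B_i$ is simple for $i$.*

*Proof.* Choose a bijection $\mu:H\to T$ minimizing $\sum_ic_i(\mu(i))$, and put $u_i=c_i(\mu(i))$. Draw an arc $j\to i$ whenever $c_j(\mu(i))\le u_j$. By minimality, equality holds for every arc on a directed cycle.

List the strongly connected components as $H_1,\dots,H_q$ so that no arc goes to an earlier component. Put $T_b=\mu(H_1\cup\dots\cup H_b)$. Every chore of $T_b$ costs each $j\in H_b$ at least $u_j$, and costs each agent $j$ of a later component more than $u_j$.

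Order the agents component by component. Consider the vectors $t$ with $t_i\in\{0,u_i\}$ within which $T$ can be allocated; $u$ is one of them. Choose the lexicographically smallest.

Let $(B_i)$ be as in the statement. If $t_j=0$, then $B_j$ is simple. Suppose that $j\in H_b$ has $t_j>0$ and that $B_j\cap T_b=\emptyset$. Agents of later components cannot afford any chore of $T_b$. Leave the chores of $T_b$ with their owners in $B$, and give $\mu(i)$ to each agent $i$ of a later component. This allocates $T$ and gives $j$ nothing. We can therefore lower $t_j$ to zero while resetting the later components to $u$, contrary to the choice of $t$.

Hence $B_j$ contains some $o\in T_b$, and $u_j\le c_j(o)\le c_j(B_j)\le u_j$. So $B_j$ is simple. ∎

### 4.2 Leximin on the remaining agents

We next show that, with at most $8k-2$ agents, a failure of leximin always exposes chores that can be set aside. We will use the inequality
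$$n'(a-2k)\le a(a-1)\qquad\text{for all integers }a\ge1\text{ and }1\le n'\le8k-2.\tag{2}$$
It is clear if $a\le2k$. Otherwise it follows from
$$a(a-1)-(8k-2)(a-2k)=(a-4k)(a-4k+1)\ge0.$$

**Lemma 7.** *Let $N'$ be a set of $n'\le8k-2$ agents with supermodular costs, and let $M'$ satisfy $c_j(M')\le n'$ for all $j\in N'$. Let $A$ be a traditional leximin allocation of $M'$ to $N'$, and suppose that $c_i(A_i\setminus K)>1$ whenever $|K|\le k$. Then there is a nonempty set $C\subseteq N'\setminus\{i\}$ such that $c_j(o)\ge L$ for all $j\in C$ and $o\in R$, and*
$$(n'-|C|-1+a)\,L\le n'.\tag{3}$$

*Proof.* Call $j$ *loaded* if $c_j(A_j)\ge L$; in particular, $i$ is loaded. Lemma 2 with $\lambda=-L$ gives the following.

(∗) There is no allocation in which some loaded agent has cost below $L$ and every agent with cost at least $L$ holds her bundle from $A$.

Consider the allocations in which the loaded agents keep their bundles and all others have cost below $L$. Choose one, $B$, with as many empty bundles as possible. Draw an arc $j\to l$ whenever $c_j(B_l)<L$, allowing loops. Every agent has an outgoing arc, since some bundle costs her at most $1$. By (∗), no loaded agent lies on a cycle, as we could rotate the bundles along it.

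Let $C$ be a strongly connected component that no arc leaves. Every member of $C$ lies on a cycle, so none is loaded. Every bundle held outside $C$ costs each member of $C$ at least $L$. If $j\in C$ and $j\to l$, rotating along a cycle through this arc gives $B_l$ to $j$ and keeps all costs in $C$ below $L$. This has two consequences for every $j\in C$.

- We have $c_j(B_l+o)\ge L$ for all $l\in C$ and $o\in R$. Otherwise, rotate $B_l$ to $j$ and move $o$ from $i$ to $j$, contradicting (∗).
- We have $c_j(B_l\cup B_{l'})\ge L$ for distinct $l,l'\in C$ with nonempty bundles. Otherwise, rotate $B_l$ to $j$ and give her $B_{l'}$ as well, creating another empty bundle.

Suppose that no bundle in $C$ is empty. Fix $j\in C$, let $X$ be her cheapest bundle in $B$, and put $s=c_j(X)\le1$. The bundle $X$ is held in $C$. Each of the $n'-2$ bundles other than $X$ and $B_i$ adds at least $\max\{s,L-s\}$ to its cost. Each chore of $R$ adds at least $L-s$. By Lemma 1(a),
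$$n'\ge g(s):=s+(n'-2)\max\{s,L-s\}+a(L-s).$$
The function $g$ decreases on $[0,L/2]$ and is affine beyond $L/2$. By Lemma 1(b) and (2),
$$g(L/2)=\frac{(n'-1+a)L}{2}>\frac{(n'-1+a)\,a}{2(a-k)}\ge n'.$$
If $L/2\le1$, then also $g(1)=n'-1+a(L-1)>n'$. So $g>n'$ throughout $[0,1]$, a contradiction.

Thus some bundle in $C$ is empty, and the first consequence gives $c_j(o)\ge L$ for all $j\in C$ and $o\in R$. An agent of $C$ also assigns cost at least $L$ to each of the $n'-|C|-1$ bundles held outside $C\cup\{i\}$. Superadditivity gives (3). ∎

*Proof of Theorem 3.* Among all $\theta$-splits with $\theta\ge1$, choose $(H,T)$ with $|T|$ largest. One exists, since $(\emptyset,\emptyset)$ is an $n$-split. Put $N'=N\setminus H$ and $n'=|N'|$. Every $j\in N'$ has
$$c_j(M\setminus T)\le n-|T|=n'.\tag{4}$$

Take budgets $t$ for $(H,T)$ from Lemma 6. Let $\mathcal F$ be the family of allocations of $M$ in which each $j\in H$ has cost at most $t_j$ and each $j\in N'$ has cost at most $\theta$. This family is nonempty. In each of its members, $T$ is held by $H$, so all bundles in $H$ are simple.

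Choose $A\in\mathcal F$ whose costs on $N'$ are best in the traditional leximin order. Subject to this, minimize the total cost of $H$. A Pareto improvement of $A$ would stay in $\mathcal F$ and improve this choice, so $A$ is PO.

Suppose that $i$ violates PROP$k$. Then $i\in N'$ and $L\le\theta$. Let $M'\subseteq M\setminus T$ be the set of chores held by $N'$. The restriction of $A$ is a leximin allocation of $M'$ to $N'$, since a better one would also have all costs at most $\theta$. By (4), Lemma 7 applies and gives a set $C$. We use it to build a larger split.

Since $a^2\ge4k(a-k)$,
$$\frac{n'}L<\frac{8k(a-k)}a\le2a.$$
By (3), $n'-|C|\le n'/L+1-a<a+1$, so $n'-|C|\le a$. Also by (3), $a<aL\le n'$. We can therefore choose a set $H_1\subsetneq N'$ of exactly $a$ agents that contains $N'\setminus C$. Put
$$N''=N'\setminus H_1\subseteq C,\qquad M''=M\setminus(T\cup R).$$

Choose $\theta'\in[1,L)$ so that no set has cost strictly between $\theta'$ and $L$ for any agent. By (4), each $j\in N''$ has $c_j(M'')\le n'-aL$. So at most $n'/L-a$ pairwise disjoint subsets of $M''$ cost her more than $\theta'$. By Lemma 1(b) and (2),
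$$\frac{2n'}L<\frac{2n'(a-k)}a\le n'+a.$$
Hence $n'/L-a<(n'-a)/2=|N''|/2$, and Lemma 5 gives a $\theta'$-split $(H_2,T_2)$ of $(N'',M'')$.

Every chore of $T\cup R$ costs every agent of $N''$ at least $L>\theta'$. Therefore $(H\cup H_1\cup H_2,\ T\cup R\cup T_2)$ is a $\theta'$-split of $(N,M)$. This contradicts the maximality of $|T|$. ∎

## 5 Approximate PROP1 and PO allocation for superadditive costs

Lemmas 5 and 6 do not use supermodularity. They give a guarantee for all superadditive costs, with no restriction on the rankings or the number of agents. Put $\alpha_n=n/\lceil n/2\rceil\le2$.

**Theorem 4.** *For superadditive costs, there is a PO allocation in which every agent has cost at most $\alpha_n$ or holds a simple bundle. This allocation is $\alpha_n$-PROP1. If every chore has positive cost for every agent, it is $\alpha_n$-PROPX.*

*Proof.* By superadditivity, an agent has at most $\lceil n/2\rceil-1<n/2$ pairwise disjoint sets of cost above $\alpha_n$. Lemma 5 gives an $\alpha_n$-split $(H,T)$. Allocate $T$ to $H$ within the budgets of Lemma 6, and allocate $M\setminus T$ to the other agents at cost at most $\alpha_n$ each.

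Apply Pareto improvements until none remains. No cost rises, so the agents outside $H$ still cannot hold a chore of $T$. By Lemma 6, all bundles in $H$ are simple. If every chore has positive cost, a simple bundle contains at most one chore, which gives the last statement. ∎

### 5.1 Limitations of superadditive costs

The PROP1 factor in Theorem 4 cannot be improved for any number of agents.

**Theorem 5.** *For every $n\ge2$ and $\alpha<\alpha_n$, there are $n+2$ chores and $n$ agents with identical superadditive costs for which no PO allocation is $\alpha$-PROP1.*

*Proof.* Let $M=P+z$, where $|P|=n+1$ and $z\notin P$. For $0<\varepsilon<1$, give every agent the unnormalized cost
$$c(S)=\Big\lfloor\frac{|S\cap P|}2\Big\rfloor+\varepsilon\cdot\mathbf 1[\,z\in S\text{ and }S\cap P\ne\emptyset\,].$$
Both terms are superadditive, and $c(M)=\lceil n/2\rceil+\varepsilon$.

Let $A$ be PO. Some agent $i$ holds at least two chores of $P$, so her cost is at least $1$. Consider instead giving three chores of $P$ to $i$, only $z$ to another agent, and one chore of $P$ to each of the remaining $n-2$ agents. This costs $i$ exactly $1$ and everyone else $0$. Since $A$ is PO, it has these same costs.

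It follows that in $A$ the owner of $z$ holds no chore of $P$, and that every agent other than $i$ holds at most one. So $i$ holds at least three chores of $P$, and her cost remains at least $1$ after any one chore is removed. This is $n/(\lceil n/2\rceil+\varepsilon)$ times her share, which exceeds $\alpha$ for small $\varepsilon$. ∎

Since $\alpha_n>1$ and these agents have a common ranking, supermodularity cannot be weakened to superadditivity in the PROP1 statements of Theorems 1, 2 and 3.

## 6 Conclusion and future work

For supermodular chores, leximin rules yield PROP1 and PO allocations for any number of agents in 1-aligned instances, and for up to six agents in general. For superadditive chores, the optimal approximation factor is $n/\lceil n/2\rceil$. The main remaining question is whether PROP1 and PO are always compatible for seven or more supermodular agents with arbitrary rankings. It would also be interesting to treat unequal shares, and to find classes of supermodular costs for which our allocations can be computed efficiently.
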